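# Stable Recovery in Two-Layer Sparse Matrix Factorization up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-support sparse matrix factorization asks for two factors $X,Y$ with prescribed supports such that $Z\approx XY^\top$. The problem is NP-hard in general, and the known guarantees strongly restrict how the rank-one contributions may overlap. We show that, for random supports and Gaussian values, efficient recovery reaches the information-theoretic threshold. Let $Z$ be of size $n\times n$. If the factors have at most $(1-\varepsilon)n^2$ nonzero entries in total, a polynomial-time algorithm recovers them up to scaling, to any accuracy. It is stable under small Gaussian noise, with an error at most $8(\log n)^2$ times the norm of the noise. With $(1+\varepsilon)n^2$ nonzero entries, no method can recover the factors. The result covers all column sparsities $n^{c}$ with $0<c<1$. Near the threshold, every entry of $Z$ mixes many rank-one contributions, so completion from observable entries cannot even start.

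## 1. Introduction

Given a matrix $Z$ and two sparsity patterns, *fixed-support sparse matrix factorization* consists in finding factors $X,Y$ with these patterns such that

$$Z\approx XY^\top=\sum_{i=1}^r x_iy_i^\top .$$

It is the basic step in hierarchical methods for learning fast linear transforms [2, 4].

Zheng, Riccietti and Gribonval [1] studied when this problem is well-posed. Each *rank-one contribution* $x_iy_i^\top$ is supported on a known rectangle. An entry of $Z$ covered by only one rectangle reveals an entry of that contribution, and such *observable* entries can be propagated by rank-one completion. When propagation fills every rectangle, the supports are called *closable*, and factors with exactly these supports can be recovered. They left open the optimal sampling complexity of sparse matrix factorization, tight conditions for fixed supports, and the design of a stable algorithm.

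The obvious limit is that $n^2$ entries cannot determine more than $n^2$ parameters. We prove that, for typical supports and values, a stable polynomial-time algorithm asymptotically reaches this limit.

### 1.1. Related work

**Fixed supports.** Le, Riccietti and Gribonval [3] proved that the approximation problem is NP-hard. They gave a polynomial-time algorithm when the rectangles are pairwise equal or disjoint, outside blocks on which the model can represent any matrix. Disjointness also underlies butterfly factorization [2]. In our model, with about $k$ nonzero entries per column, these conditions and closability already fail at a fraction $6(\log n)/k$ of the parameter count (Proposition 2.2).

**Demixing.** Convex programs can separate structured components that are randomly rotated [5]. They can also separate rank-one components seen through Gaussian encoders, with logarithmic losses in sampling complexity [6]. Romanov and Gavish [7] gave numerical evidence that message passing approaches the parameter count for low-rank recovery from i.i.d. measurements. Our contributions undergo no such mixing: they are added entry by entry.

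**Alternating minimization.** Analyses of alternating least squares often use fresh samples at each iteration [8]. The closest to ours is by Chandrasekher, Lou and Pananjady [9], who derive a sharp scalar recursion for rank-one Gaussian sensing. Fresh samples multiply the sampling complexity by the number of iterations. We avoid this loss by a recursive form of cross-fitting [11], related to leave-one-out arguments [10].

**Unknown supports.** Dictionary learning [12] and the algorithm of [13] also find the supports, but they concern square dictionaries or square factors. Here the supports are given, and the inner dimension $r$ may be much larger than both dimensions of $Z$.

### 1.2. Contributions

Suppose that each row of each factor has about $\alpha n$ unknown entries, so that there are $2\alpha n^2$ unknowns. If an estimate of $Y$ makes an angle $\vartheta$ with $Y$, we show that least squares gives an estimate of $X$ at an angle $\vartheta'$ with

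$$\tan^2\vartheta'\approx\frac{\alpha}{1-\alpha}\tan^2\vartheta .$$

This is a contraction exactly when there are fewer unknowns than equations. The difficulty is to iterate it on a single matrix, and then to pass from small average error to exact recovery.

**Summary.** The main contributions are the following.

1. We give stable polynomial-time recovery up to the parameter count (Theorem 2.1), with a matching converse (Proposition 2.2).
2. We establish the above recursion while giving up only a vanishing fraction of the data (Proposition 4.4).
3. We replace entrywise completion by a block completion that needs no observable entry (Proposition 5.2).
4. We show that the linearized problem stays well conditioned up to the threshold (Theorem 6.1).

Section 2 states the results. Sections 3 to 6 construct the four stages of the algorithm, and Section 7 discusses perspectives. The longer proofs are in the appendices.

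## 2. Problem formulation

### 2.1. Notations

All matrices are real, and $[n]=\{1,\dots,n\}$. The columns of $X$ are $x_i$, and its rows, viewed as column vectors, are $x^a$. We write $M[I,J]$ for a submatrix, $M[I]$ for the restriction to the rows $I$, and $M_S$ for the restriction to the columns $S$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean norm (or cardinality), the spectral norm and the Frobenius norm. A *$p$-random set* contains each element independently with probability $p$.

The letter $C$ denotes absolute constants, and $n$ is large in terms of $\varepsilon$ and these constants. We write $f\lesssim g$ for $f\le(\log n)^Cg$, and $\tilde O(g)$ for a quantity of norm $\lesssim g$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually smaller than every negative power of $n$. All such bounds are uniform in the indices involved, so we freely intersect polynomially many such events.

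### 2.2. The model and the main result

Let $p\in(0,1)$ and $k=pn$. The supports $S^L,S^R\subseteq[n]\times[r]$ are independent $p$-random sets, and $\Sigma$ is the space of pairs of $n\times r$ matrices supported in them. The allowed entries of $(X,Y)\in\Sigma$ are independent $\mathcal N(0,1/k)$ variables. We observe the supports and

$$Z=XY^\top+E,$$

where the noise $E$ is independent of the factors and has i.i.d. $\mathcal N(0,\sigma^2/k)$ entries. The case $\sigma=0$ is allowed. We assume throughout that

$$\max(p,\,1/k,\,\sigma)\le\tau:=\exp\big(-(\log\log n)^3\big).$$

This includes $k=n^c$ for every $0<c<1$.

The supports of the columns $x_i,y_i$ are denoted $A_i,B_i$, and those of the rows $x^a,y^b$ are denoted $S_a,T_b$. Thus the $i$-th contribution lives on $A_i\times B_i$.

We work in real arithmetic. Singular value decompositions and semidefinite programs of polynomial size are counted as polynomial-time operations, and rounding errors are not tracked.

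**Theorem 2.1.** *Let $\varepsilon\in(0,1/2]$ and suppose that $2rk\le(1-\varepsilon)n^2$. There is a randomized algorithm which, given $Z$, the supports, $p$, $\varepsilon$ and $\zeta\in(0,1)$, performs at most $n^C\log(2/\zeta)$ operations and w.o.p. returns $(\hat X,\hat Y)\in\Sigma$ such that*

$$\big\|(\hat X,\hat Y)-(XD,YD^{-1})\big\|_F\le 8(\log n)^2\|E\|_F+\zeta$$

*for an invertible diagonal matrix $D$. The exponent $C$ does not depend on $\varepsilon$.*

The threshold is sharp, and it lies far beyond closability.

**Proposition 2.2.**

1. *If $2rk\ge(1+\varepsilon)n^2$, then even for $\sigma=0$, every estimator recovers $(X,Y)$ up to scaling and permutation with probability $o(1)$.*
2. *If $2rk\ge 6n^2(\log n)/k$, then with probability $1-o(1)$ every entry of $Z$ lies in at least two rectangles. In particular, the supports are not closable.*

*Proof.* (1) W.o.p. $\dim\Sigma=2rk(1+o(1))>n^2+r$. Fix such supports. Near almost every point of $\Sigma$, the map $(X,Y)\mapsto XY^\top$ has constant rank at most $n^2$, so its fibers are locally manifolds of dimension greater than $r$. An estimator succeeds on at most one equivalence class per fiber, and a class has dimension at most $r$. By Fubini's theorem, the set where it succeeds is Lebesgue-null.

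(2) The number of rectangles containing a given entry is binomial with mean $rp^2\ge3\log n$. It is at most one with probability $O(n^{-3}\log n)$, and a union bound applies. With no observable entry, neither completion operation of [1] adds anything. ∎

For $r\le n^2$ the rectangles are also w.o.p. distinct, with both sides larger than one. So in case (2) the tractability conditions of [3, Theorems 3.3 and 3.8] fail as well.

### 2.3. A reduction and some concentration tools

Set $\alpha=(1-\varepsilon)/2$. The algorithm can draw extra pairs of columns from the model, add their contributions to $Z$, and discard their estimates at the end. We may therefore assume $r=\lceil\alpha n/p\rceil$. We only use $rp/n=\alpha+O(1/n)$, so all statements below remain valid after deleting one column.

We fix a regularization parameter

$$\lambda=(\log n)^{-C_0},$$

where the absolute constant $C_0\ge1$ is chosen in Section 6. The exponents hidden in $\lesssim$ never depend on $C_0$. Every fixed positive power of $\tau$ is eventually smaller than every fixed power of $\lambda$.

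**Lemma 2.3.** *Suppose that all dimensions and numbers of terms are polynomial in $n$. The following hold w.o.p.*

1. *If $M_j\succeq0$ are independent and $\|M_j\|\le b$ w.o.p., then $\|\sum_j M_j\|\lesssim\|\sum_j\mathbb EM_j\|+b$.*
2. *A centered Gaussian vector satisfies $|g|^2\lesssim\mathbb E|g|^2$.*
3. *If martingale differences satisfy $\mathbb E[|D_j|^m\mid\text{past}]\le m!\,v_jb^{m-2}$ for all $m\ge2$, with $v_j,b$ deterministic, then $|\sum_j D_j|\lesssim(\sum_j v_j)^{1/2}+b$.*
4. *For a fixed matrix $M$ and a $p$-random set $S$, $\|M_S\|^2\lesssim p\|M\|^2+\max_j|m_j|^2$.*
5. *For a fixed block matrix $O=(O_{aa'})_{a,a'\in[n]}$ and a $p$-random set $A$, $\|O[A,A]\|\lesssim\sqrt p\,\|O\|+\max_{a,a'}\|O_{aa'}\|$.*

*Proof.* Item 1 is the matrix Chernoff inequality [17, Theorem 1.1], applied after truncation. Item 2 is Gaussian concentration, and item 3 is Bernstein's inequality for martingales [19]. Item 4 follows from item 1.

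Item 5 is a form of random paving, as in [18]. For disjoint $I,I'$, the sets $A\cap I$ and $A\cap I'$ are independent. Applying item 1 to the block columns, and then within each block column, gives

$$\|O[A\cap I,A\cap I']\|^2\lesssim p\|O\|^2+\max_{a'}\|O[A\cap I,a']\|^2\lesssim p\|O\|^2+\max_{a,a'}\|O_{aa'}\|^2 .$$

Group the pairs $a\neq a'$ by the first binary digit where they differ. This writes the off-diagonal part of $O[A,A]$ as a sum of $O(\log n)$ matrices, each a direct sum of such submatrices up to permutation. The block diagonal has norm at most $\max_a\|O_{aa}\|$. ∎

**Definition 2.4.** A random vector $w\in\mathbb R^r$ is *$\Lambda$-regular* if there is a $p$-random set $S$ conditionally on which $w$ is a centered Gaussian vector, supported in $S$, with covariance of norm at most $\Lambda/k$. A pair of vectors is $\Lambda$-regular if this holds jointly, with the same $S$.

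Sometimes the covariance bound holds only on an event determined by $S$, of overwhelming probability. In the analysis we then set the vector to zero outside that event, which w.o.p. changes nothing.

**Lemma 2.5.** *Let $W$ have at most $n$ independent $\Lambda$-regular rows $w$, and fix $T\subseteq[r]$ with $|T|\le n$. Then $\|\mathbb Eww^\top\|\le\Lambda/n$, and w.o.p.*

$$\|w\|_\infty^2\lesssim\Lambda/k,\qquad |w|^2\lesssim\Lambda/p,\qquad\|W\|^2\lesssim\Lambda/p,\qquad\|W_T\|^2\lesssim\Lambda .$$

*Proof.* We have $\mathbb E\langle u,w\rangle^2\le(\Lambda/k)\,p|u|^2$. W.o.p. $|S|\le n$ and $|S\cap T|\le2k$. Apply items 2 and 1 of Lemma 2.3. ∎

The rows of $X$ and $Y$ are 1-regular. Together with scalar concentration, this shows that w.o.p.

$$|B_i|\le2k,\qquad |y_i|=1+\tilde O(\sqrt\tau),\qquad \|Y\|\lesssim p^{-1/2},\qquad\|Y_{S_a}\|\lesssim1\tag{2.1}$$

for all $i$ and $a$, and symmetrically for $X$.

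## 3. Spectral initialization

The submatrix $Z[A_i,B_i]$ is the $i$-th contribution plus interference from the others. Its leading singular vector has a constant correlation with the truth.

Fix $I,J\subseteq[n]$ with $|I|=|J|=\nu n$ and $\nu\ge1-\varepsilon/4$. Let $v_i$ be a leading right singular vector of $Z[A_i\cap I,B_i\cap J]$, extended by zeros.

**Lemma 3.1.** *W.o.p., for all $i$ and $a$,*

$$Y[B_i,S_a\setminus i]\,Y[B_i,S_a\setminus i]^\top=\alpha\,\mathrm{Id}+\tilde O(\sqrt\tau),\tag{3.1}$$

$$|\langle v_i,y_i\rangle|=\sqrt{\nu-\alpha}+\tilde O(\sqrt\tau).\tag{3.2}$$

The proof is given in Appendix A.

**Remark 3.2 (signs).** Let $v_i^*$ be the vector obtained for $I=J=[n]$. The algorithm orients every right singular vector that estimates $y_i$ so that its inner product with $v_i^*$ is nonnegative. Since $\nu-\alpha\ge1/2+\varepsilon/4$, these vectors make an angle smaller than $\pi/4$ with the line spanned by $y_i$. The same will hold for the vectors of Section 5. Hence w.o.p. their inner products with $y_i$ all have the sign $s_i$ of $\langle v_i^*,y_i\rangle$.

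All other steps commute with multiplying the $i$-th column of every estimate by $s_i$, provided the auxiliary Gaussian variables in (4.5) are also multiplied by $s_i$. This does not change their law. So it suffices to analyze an *idealized algorithm* which orients each such vector toward $y_i$, and we do so from now on. In that algorithm, a computation on $Z[I,J]$ depends only on $X[I]$, $Y[J]$, their supports, $E[I,J]$ and its own auxiliary variables.

We also need to control the spectral norm of the initial estimate. Let $V\in\mathbb R^{J\times r}$ have columns $v_i$, and let $H$ be its Frobenius projection onto the convex set

$$\{H'\in\mathbb R^{J\times r}:\ \operatorname{supp}H'\subseteq S^R,\ \|H'\|\le\tau^{-1/8}p^{-1/2}\}.$$

**Lemma 3.3.** *We have $|h_i|\le1$ for all $i$, and w.o.p. $\sum_i|\langle h_i,y_i\rangle-\sqrt{\nu-\alpha}|\lesssim\tau^{1/8}r$.*

*Proof.* Every feasible $H'$ satisfies $\langle V-H,H'\rangle\le\langle V-H,H\rangle$. Taking for $H'$ the matrix $H$ with its $i$-th column set to zero gives $|h_i|^2\le\langle v_i,h_i\rangle$, so $|h_i|\le1$.

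Next take $H'=\rho\,Y[J]\operatorname{diag}(\pm1)$, with $\rho=\tau^{-1/8}p^{-1/2}/\|Y\|$ and suitable signs. This gives $\rho\sum_i|\langle v_i-h_i,y_i\rangle|\le\langle V-H,H\rangle\le r$. Conclude with (2.1) and (3.2). ∎

## 4. Estimation when fixing one factor

Given an estimate of $Y$, each row of $X$ can be estimated by linear regression. We identify a property of the estimate which determines the outcome of this regression and is inherited by its output.

### 4.1. One regression step

**Definition 4.1.** A pair $(Y,\hat Y)$ of matrices in $\mathbb R^{J\times r}$ is *$(q,\delta)$-isotropic* if $\sum_{i=1}^r\phi_i(M)\le\delta r$ for every $M\in\mathbb R^{J\times J}$ with $\|M\|\le1$, where

$$\phi_i(M)=\Big|y_i^\top My_i-\frac{\operatorname{tr}M}n\Big|+\Big|\hat y_i^\top M\hat y_i-\frac{\operatorname{tr}M}n\Big|+\Big|\hat y_i^\top My_i-q\frac{\operatorname{tr}M}n\Big|.$$

The number $q$ plays the role of $\cos\vartheta$. Given $\nu\in[1-\varepsilon/4,1]$ and $q\in[1/2,1]$, define positive numbers $g_1,g_2,\beta,\omega,q'$ by

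$$g_1+\frac{\alpha g_1}{\lambda+g_1}=\nu,\qquad g_2+\frac{\alpha\lambda g_2}{(\lambda+g_1)^2}=g_1,\qquad\beta=\frac{g_1q}{\lambda+g_1},$$

$$\omega^2=\beta^2+\frac{\alpha g_2(1-2\beta q+\beta^2)}{(\lambda+g_1)^2},\qquad q'=\frac\beta\omega.\tag{4.1}$$

We have $g_1\ge\nu-\alpha\ge1/2$, $g_2\le g_1$ and $\omega\ge\beta\ge1/4$. Since $1-2\beta q+\beta^2=1-q^2+(q-\beta)^2$,

$$\frac1{q'^2}-1=\frac{\alpha g_2}{g_1^2}\Big(\frac1{q^2}-1+\frac{\lambda^2}{(\lambda+g_1)^2}\Big)\le(1-\varepsilon)\Big(\frac1{q^2}-1+4\lambda^2\Big).\tag{4.2}$$

Let $|J|=\nu n$, let $\hat Y\in\mathbb R^{J\times r}$, and let $a$ be a row index. With $S=S_a$ and $z=Z[a,J]^\top$, the *regression estimate* $\hat x^a$ vanishes outside $S$ and is given on $S$ by

$$\hat x^a[S]=\omega^{-1}\hat Y_S^\top\big(\hat Y_S\hat Y_S^\top+\lambda\,\mathrm{Id}\big)^{-1}z.\tag{4.3}$$

We measure the error in its conditional second moments by

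$$\Delta_a=\sum_{i\in S_a}\Big(\big|k\,\mathbb E[\hat X_{ai}^2\mid S_a]-1\big|+\big|k\,\mathbb E[\hat X_{ai}X_{ai}\mid S_a]-q'\big|\Big),\tag{4.4}$$

where $Y$ and $\hat Y$ are held fixed.

**Proposition 4.2.** *Fix $Y$ and $\hat Y$ such that $(Y[J],\hat Y)$ is $(q,\delta)$-isotropic, $\|Y\|\lesssim p^{-1/2}$, and $|y_i|\le2$ for all $i$. Draw row $a$ of $X$ and of $E$ from the model. Then there are $\Lambda\lesssim1/\lambda$, $\delta'=\lambda^{-C}(\delta+\tau)$, and an event $\mathcal G$ of overwhelming probability determined by $S_a$, such that:*

1. *on $\mathcal G$, the pair $(x^a,\hat x^a)$ is $\Lambda$-regular and $|S_a|\le n$;*
2. *$\mathbb E[\mathbf 1_{\mathcal G}\Delta_a]\le\delta'n$;*
3. *w.o.p., $|\hat x^a-x^a|^2\lesssim(1-q'+\delta')/p$.*

The proof is given in Appendix B. The next lemma restores isotropy. It requires independence inside each block of rows, but none between the estimates of different blocks.

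**Lemma 4.3.** *Let $I$ be split into at most $\lceil\log n\rceil$ blocks, let $\hat X\in\mathbb R^{I\times r}$, and let $\Lambda\ge1$ and $q'\in[0,1]$. For each block $L$, let $\mathcal F_L$ be a $\sigma$-field which determines the sets $S_a$, $a\notin L$. Suppose that:*

- *outside an $\mathcal F_L$-measurable event of overwhelmingly small probability, the triples $(S_a,x^a,\hat x^a)$, $a\in L$, are independent given $\mathcal F_L$, and each pair $(x^a,\hat x^a)$ is conditionally $\Lambda$-regular with set $S_a$;*
- *w.o.p. $\sum_{a\in I}\Delta_a\lesssim\delta'n^2$, where the moments in (4.4) are also conditioned on $\mathcal F_L$.*

*Then w.o.p. $(X[I],\hat X)$ is $(q',\delta'')$-isotropic, with $\delta''\lesssim\delta'+\Lambda\sqrt\tau$.*

The proof is given in Appendix C.

### 4.2. Alternating on a single matrix

To estimate a block of rows, we run the whole preceding computation without that block. Each level of recursion then gives up only a fraction of about $1/\log n$ of the rows and columns. Set

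$$t_*=2\big\lceil\varepsilon^{-1}\log(1/\lambda)\big\rceil+2,\qquad \ell=\lceil n/\log n\rceil,\qquad n_t=n-(t_*+1-t)\ell,\qquad\nu_t=n_t/n$$

for $0\le t\le t_*$. Since $t_*=O_\varepsilon(\log\log n)$, we have $\nu_0\ge1-\varepsilon/4$. Let $q_1=\sqrt{1-\alpha/\nu_0}$. For $t\ge2$, let $q_t$ be the value $q'$ given by (4.1) from $(\nu_{t-1},q_{t-1})$.

**Algorithm 1: $\mathrm{Est}_t(I,J)$, for $|I|,|J|\ge n_t$.** It estimates $X[I]$ when $t$ is odd, and $Y[J]$ when $t$ is even.

- If $t=0$, return the matrix $H$ of Section 3. This case is only called with $|I|=|J|=n_0$.
- If $t$ is odd, split $I$ into at most $\lceil\log n\rceil$ blocks of size at most $\ell$. For each block $L$:
  1. Let $I'$ and $J'$ be the first $n_{t-1}$ elements of $I\setminus L$ and of $J$, and call $\mathrm{Est}_{t-1}(I',J')$.
  2. If $t>1$, compute $\hat x^a$ for $a\in L$ by (4.3), using this output, the columns $J'$ and the parameters $(\nu_{t-1},q_{t-1})$.
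  3. If $t=1$, let $H$ be the output. For $a\in L$ and $i\in S_a$, draw $\xi_{ai}\sim\mathcal N(0,1)$ and set
  $$\hat X_{ai}=\nu_0^{-1/2}\Big(Z[a,J']\,h_i+\sqrt{\alpha(1-|h_i|^2)/k}\;\xi_{ai}\Big).\tag{4.5}$$
  The other entries are zero.
- If $t\ge2$ is even, proceed as for odd $t$, exchanging rows and columns.

The added noise in (4.5) equalizes the variances of the columns. The number of recursive calls is $O(\lceil\log n\rceil^{t_*})=n^{o(1)}$.

**Proposition 4.4.** *Fix $1\le t\le t_*$ and $I,J$ of size at least $n_t$. W.o.p., the output of $\mathrm{Est}_t(I,J)$ forms a $(q_t,\tau^{1/9})$-isotropic pair with the matrix it estimates. If $t\ge t_*-1$, then $1-q_t\lesssim\lambda^2$, and w.o.p. the error has spectral norm $\lesssim\lambda p^{-1/2}$.*

*Proof.* We have $q_1^{-2}-1\le1$, so (4.2) gives

$$q_t^{-2}-1\le(1-\varepsilon)^{t-1}+4\lambda^2/\varepsilon .$$

Thus $q_t\ge1/2$ throughout, and $1-q_t\lesssim\lambda^2$ for $t\ge t_*-1$.

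We prove $(q_t,\delta_t)$-isotropy by induction, describing odd $t$; the even case is symmetric. For a block $L$, let $\mathcal F_L$ be generated by $Y$, $S^R$, the rows of $X$, $S^L$ and $E$ outside $L$, and the auxiliary variables of the recursive call for $L$. The output of that call is $\mathcal F_L$-measurable, and the rows in $L$ are independent of $\mathcal F_L$.

For $t=1$, Lemma 2.3(4) gives $\|H_{S_a}\|\lesssim\tau^{-1/8}$. So the rows are regular with $\Lambda\lesssim\tau^{-1/4}$. By (3.1), the two rescaled moments in (4.4) are

$$\frac{\langle h_i,y_i\rangle^2+\alpha}{\nu_0}+\tilde O(\sqrt\tau)\qquad\text{and}\qquad\frac{\langle h_i,y_i\rangle}{\sqrt{\nu_0}}.$$

Each $i$ belongs to at most $2k$ sets $S_a$. Lemma 3.3 therefore gives $\sum_a\Delta_a\lesssim\tau^{1/8}n^2$ with $q'=q_1$. By Lemma 4.3, $\delta_1\lesssim\tau^{1/8}$.

For $t>1$, apply Proposition 4.2 given $\mathcal F_L$. The variables $\mathbf 1_{\mathcal G}\Delta_a$, $a\in L$, are independent and $\lesssim n/\lambda$. Hence $\sum_a\Delta_a\lesssim\delta'n^2$ w.o.p., by Lemma 2.3(1). Lemma 4.3 yields $\delta_t\le\lambda^{-C}(\delta_{t-1}+\sqrt\tau)$. Since $t_*\log(1/\lambda)=O_\varepsilon((\log\log n)^2)$, we obtain

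$$\delta_t\le\lambda^{-Ct}\tau^{1/8}\le\tau^{1/9}.$$

A union bound over the recursive calls justifies the induction.

Finally, let $t\ge t_*-1$. Within a block, the error rows are conditionally independent and $O(\Lambda)$-regular with $\Lambda\lesssim1/\lambda$. Their squared norms are $\lesssim\lambda^2/p$ by Proposition 4.2(3). Applying Lemma 2.3(1) and summing over the blocks bounds the squared spectral error by $\tilde O(1/\lambda+\lambda^2/p)=\tilde O(\lambda^2/p)$. ∎

## 5. Recovering each rank-one contribution by block completion

Proposition 4.4 still allows a few columns to be completely wrong. To control every column, we predict the interference on a rectangle from the entries outside it.

**Algorithm 2: $\mathrm{Comp}(I_0,J_0)$, where $I_0$ and $J_0$ each omit at most one element of $[n]$.** For each $i\in[r]$:

1. Set $A=A_i\cap I_0$ and $B=B_i\cap J_0$. Let $I$ and $J$ be the first $n_{t_*}$ elements of $I_0\setminus A$ and of $J_0\setminus B$.
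2. Ignoring column $i$ of the factors, run $\mathrm{Est}_{t_*-1}(I,J)$ and $\mathrm{Est}_{t_*}(I,J)$.
3. Use (4.3) to compute $\hat x^a\in\mathbb R^{r-1}$ from $Z[a,J]$ for $a\in A$, with parameters $(\nu_{t_*},q_{t_*})$. Symmetrically, compute $\hat y^b$ from $Z[I,b]$ for $b\in B$, with parameters $(\nu_{t_*},q_{t_*-1})$.
4. Return a leading pair of singular vectors $(\bar x_i,\bar y_i)$ of $\big(Z_{ab}-\langle\hat x^a,\hat y^b\rangle\big)_{a\in A,\,b\in B}$, extended by zeros.

Step 1 is possible w.o.p., because $2k+1\le\ell$. The prediction error is controlled by the following lemma, proved in Appendix D.

**Lemma 5.1.** *Let $|A|,|B|\le2k$ and $\Lambda\lesssim1/\lambda$. Let $u^a$ ($a\in A$) and $w^b$ ($b\in B$) be independent $\Lambda$-regular vectors. Suppose that the $u^a$ are identically distributed and that $|u^a|^2\lesssim\lambda^2/p$ w.o.p. Then w.o.p. $\|(\langle u^a,w^b\rangle)_{a,b}\|\lesssim\sqrt\lambda$.*

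**Proposition 5.2.** *W.o.p., $|\bar x_i-x_i|+|\bar y_i-y_i|\lesssim\sqrt\lambda$ for every $i$.*

*Proof.* Condition on column $i$ of both factors and supports. The other columns form an instance of the model, whose observed matrix agrees with $Z$ outside $A_i\times B_i$. Steps 2 and 3 read only such entries, so Proposition 4.4 applies to step 2.

Condition further on $X[I]$, $Y[J]$ and step 2. Let $x^a,y^b$ now denote the rows without their $i$-th coordinate. The pairs $(x^a,\hat x^a)$, $a\in A$, and $(y^b,\hat y^b)$, $b\in B$, are all independent, and are identically distributed within each family. By Proposition 4.2 and (4.2), they are regular with $\Lambda\lesssim1/\lambda$ and have squared errors $\lesssim\lambda^2/p$.

The matrix in step 4 equals

$$x_i[A]\,y_i[B]^\top+E[A,B]-\big(\langle\hat x^a-x^a,\hat y^b\rangle\big)_{a,b}-\big(\langle x^a,\hat y^b-y^b\rangle\big)_{a,b}.$$

The last two terms have norm $\lesssim\sqrt\lambda$ by Lemma 5.1, and $\|E[A,B]\|\lesssim\sigma$. Omitting one coordinate changes $x_i$ or $y_i$ by $\tilde O(\sqrt\tau)$, and their norms are $1+\tilde O(\sqrt\tau)$. Wedin's perturbation bound for singular vectors concludes the proof. ∎

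## 6. Stability and exact recovery

For a pair $P=(X',Y')\in\Sigma$, write $\mu(P)=X'Y'^\top$. The differential of $\mu$ at $P$ is

$$\mathcal L_P:\Sigma\to\mathbb R^{n\times n},\qquad(U,V)\mapsto UY'^\top+X'V^\top .$$

It is linear in $P$. Bounding the first term row by row and the second column by column gives

$$\|\mathcal L_P\|\le\max_a\|Y'_{S_a}\|+\max_b\|X'_{T_b}\|.\tag{6.1}$$

Let $\mathcal L=\mathcal L_{(X,Y)}$, so that $\|\mathcal L\|\lesssim1$ by (2.1). Once the scaling directions are removed, $\mathcal L$ is also bounded below.

**Theorem 6.1.** *Let $\kappa=(\log n)^{-2}$. W.o.p., every $(U,V)\in\Sigma$ with $v_i\perp y_i$ for all $i$ satisfies $\|\mathcal L(U,V)\|_F\ge\kappa\|(U,V)\|_F$.*

The proof is given in Appendix E.

It remains to compute a convex set which contains the solution and on which $\mathcal L_P$ is nearly constant. Small errors in each column do not suffice for this, because they can add up in (6.1).

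For each $b\in[n]$, put $J_0=[n]\setminus b$. Compute $\hat X=\mathrm{Est}_{t_*-1}([n],J_0)$ and the vectors $\bar x_i$ from $\mathrm{Comp}([n],J_0)$. Let $X^{(b)}$ be the element of least Frobenius norm in

$$\big\{X':\ \|X'-\hat X\|\le\lambda^{1/3}p^{-1/2},\ \ |x_i'-\bar x_i|\le\lambda^{1/3}\text{ for all }i\big\}.\tag{6.2}$$

Define $Y^{(a)}$ symmetrically, omitting row $a$ of $Z$ and using $\mathrm{Est}_{t_*}$. Finally, take the vectors $\bar y_i$ from $\mathrm{Comp}([n],[n])$, and let $\mathcal K$ be the convex set of pairs $(X',Y')\in\Sigma$ such that

$$\|(X'-X^{(b)})_{T_b}\|\le\lambda^{1/4},\qquad\|(Y'-Y^{(a)})_{S_a}\|\le\lambda^{1/4},\qquad\langle y_i',\bar y_i\rangle=1$$

for all $a,b,i$. Set $D=\operatorname{diag}(\langle y_i,\bar y_i\rangle)$ and $P^*=(XD,YD^{-1})$.

**Lemma 6.2.** *If $C_0$ is a large enough absolute constant, then w.o.p. $P^*\in\mathcal K$, and all $P,P'\in\mathcal K$ satisfy*

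$$\|\mathcal L_P-\mathcal L\|\le4\lambda^{1/4},\qquad\|\mathcal L_P(P'-P^*)\|_F\ge\tfrac\kappa2\|P'-P^*\|_F .$$

*Proof.* By Propositions 4.4 and 5.2, the set (6.2) contains $X$. So $U=X^{(b)}-X$ has spectral norm at most $2\lambda^{1/3}p^{-1/2}$ and columns of norm at most $2\lambda^{1/3}$. It does not depend on row $b$ of $Y$ or $S^R$, and is therefore independent of $T_b$. Lemma 2.3(4) gives $\|U_{T_b}\|\lesssim\lambda^{1/3}$, which is at most $\lambda^{1/4}/2$ for $C_0$ large. The same holds for $Y^{(a)}$.

Since $\|D-\mathrm{Id}\|\lesssim\sqrt\lambda$, (2.1) now shows that $P^*\in\mathcal K$. The first inequality follows from (6.1).

Write $P'-P^*=(U,V)$. Then $v_i\perp\bar y_i$, so $|\langle v_i,y_i\rangle|\lesssim\sqrt\lambda\,|v_i|$. Projecting each $v_i$ orthogonally to $y_i$ keeps the pair in $\Sigma$ and changes it by a relative amount $\tilde O(\sqrt\lambda)$. Theorem 6.1 and $\|\mathcal L\|\lesssim1$ then give the second inequality with constant $\kappa-\tilde O(\sqrt\lambda)-4\lambda^{1/4}$. This is at least $\kappa/2$ for $C_0$ large. ∎

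*Proof of Theorem 2.1.* Choose $C_0$ so that Lemma 6.2 holds and $32\lambda^{1/4}\le\kappa$. Starting from the element $P_0$ of least norm in $\mathcal K$, run the constrained Gauss–Newton iteration

$$P_{s+1}=\operatorname*{argmin}_{P\in\mathcal K}\ \big\|\mu(P_s)+\mathcal L_{P_s}(P-P_s)-Z\big\|_F .$$

Put $w_s=P_s-P^*$. At $P=P^*$, the residual is

$$-\mu(w_s)-E=-\tfrac12(\mathcal L_{P_s}-\mathcal L_{P^*})w_s-E,$$

whose norm is at most $4\lambda^{1/4}\|w_s\|_F+\|E\|_F$. The residual at $P_{s+1}$ is no larger, and the two residuals differ by $\mathcal L_{P_s}w_{s+1}$. By Lemma 6.2,

$$\|w_{s+1}\|_F\le\frac4\kappa\big(4\lambda^{1/4}\|w_s\|_F+\|E\|_F\big)\le\frac12\|w_s\|_F+\frac4\kappa\|E\|_F .$$

Every index $i$ lies in some $T_b$ and some $S_a$, so the constraints defining $\mathcal K$ give $\|w_0\|_F\le\sqrt{2r}\le n$. Hence

$$\|w_s\|_F\le2^{-s}n+8(\log n)^2\|E\|_F,$$

and $s=\lceil\log_2(n/\zeta)\rceil$ iterations suffice.

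Constructing $\mathcal K$ takes $O(nr)$ runs of Algorithm 1, each with $n^{o(1)}$ recursive calls. All optimization problems used are semidefinite programs of size $n^{O(1)}$. This gives the operation count. Remark 3.2 transfers the result to the actual algorithm, with the signs absorbed into $D$. ∎

## 7. Conclusion

For random supports and Gaussian values, the parameter count is asymptotically the threshold for recovery, for efficient recovery and for stable recovery. The theorem concerns recovery of the planted pair; it does not assert that no other exact factorization exists outside $\mathcal K$. Several questions remain.

**Algorithm.** The polynomial running time is large, mainly because computations are repeated to preserve independence. Recursion (4.2) suggests that plain alternating least squares with spectral initialization has the same threshold. We have not proved this.

**Supports and values.** The proof uses known random supports and Gaussian values. It would be useful to replace the randomness of the supports by a checkable condition on overlaps, and to treat constant sparsity and constant density.

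**More layers.** It is natural to ask whether efficient recovery also reaches the parameter count for three or more factors. The independence of rows used here is lost for a product of sparse factors.

## Appendix A. Proof of Lemma 3.1

**Interference.** The matrix $O=Y_{S_a\setminus i}Y_{S_a\setminus i}^\top-\alpha\,\mathrm{Id}$ is independent of $B_i$ and has norm $\lesssim1$. Its entries are

$$O_{bb'}=\sum_{j\ne i}\mathbf 1_{j\in S_a}Y_{bj}Y_{b'j}-\alpha\mathbf 1_{b=b'},$$

and have mean $O(1/n)$. The summands are independent, with $m$-th absolute moments at most $m!\,p^2(2/k)^m$. Since $rp^2\le k$, Lemma 2.3(3) gives $|O_{bb'}|\lesssim k^{-1/2}$. Lemma 2.3(5) proves (3.1).

**Reduction to a spiked model.** Condition on $Y$ and the supports. W.o.p., both dimensions of $Z[A_i\cap I,B_i\cap J]$ are $\nu k(1+\tilde O(\sqrt\tau))$, and $|y_i[J]|^2=\nu+\tilde O(\sqrt\tau)$. The rows of this submatrix can be written $K_a^{1/2}g_a/\sqrt k$, with independent standard Gaussian vectors $g_a$. By (3.1),

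$$K_a=K+\tilde O(\sqrt\tau),\qquad K=\alpha(\mathrm{Id}+\theta ee^\top),\qquad\theta=\nu/\alpha\in[2,4],$$

where $e$ is the unit vector along $y_i[B_i\cap J]$.

These matrices are at least $(\alpha/2)\mathrm{Id}$, so $K_a^{1/2}-K^{1/2}=\tilde O(\sqrt\tau)$. Replacing every $K_a$ by $K$ therefore subtracts a matrix whose rows are independent, with second moment matrices of norm $\lesssim\tau/k$ and squared norms $\lesssim\tau$. By Lemma 2.3(1), that matrix has norm $\lesssim\sqrt\tau$.

**The spiked model.** The limiting overlap is classical [14]. We obtain the rate from the bidiagonal model, as in [15]. Rotate $e$ to the first basis vector and divide the matrix by $\sqrt{\alpha\nu}$. Householder reduction, whose right factor fixes the first basis vector, gives an upper bidiagonal matrix $N$. Its entries are independent $\chi$ variables divided by $\sqrt{\nu k}$, with the first diagonal entry multiplied by $\sqrt{1+\theta}$.

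In the first $\lceil\log n\rceil+1$ rows, these normalized $\chi$ variables are $1+\tilde O(\sqrt\tau)$. So in that range, up to the same error, $N^\top N$ is tridiagonal with diagonal $(1+\theta,2,2,\dots)$ and off-diagonal $(\sqrt{1+\theta},1,1,\dots)$. The vector

$$w=\big((1+\theta)^{-1/2},\theta^{-1},\theta^{-2},\dots\big),$$

truncated after $\lceil\log n\rceil$ entries, satisfies

$$N^\top Nw=(\theta+2+\theta^{-1})w+\tilde O(\sqrt\tau),\qquad w_1^2/|w|^2=1-\theta^{-1}+\tilde O(\sqrt\tau).$$

Here $\theta+2+\theta^{-1}\ge9/2$. Deleting the spiked column leaves an i.i.d. Gaussian matrix, so by interlacing the second eigenvalue of $N^\top N$ is w.o.p. at most $4+o(1)$.

There is thus a constant spectral gap. The leading singular vector is within $\tilde O(\sqrt\tau)$ of $\pm w/|w|$, and restoring the $K_a$ moves it by $\tilde O(\sqrt\tau)$. Consequently $\langle v_i,y_i\rangle^2=\nu(1-\alpha/\nu)+\tilde O(\sqrt\tau)$. ∎

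## Appendix B. Proof of Proposition 4.2

We adapt the resolvent derivation of the Marchenko–Pastur law from concentration of quadratic forms [16]. Write $Y$ for $Y[J]$ and $S$ for $S_a$. By Lemma 2.3, there is a fixed power $K$ of $\log n$ such that

$$\mathcal G=\big\{\,\big||S|/n-\alpha\big|\le\tau,\ \ \|Y_S\|\le K\,\big\}$$

has overwhelming probability. Set

$$G=\lambda(\hat Y_S\hat Y_S^\top+\lambda\,\mathrm{Id})^{-1},\qquad W=\lambda^{-1}\hat Y_S^\top G .$$

Then $0\preceq G\preceq\mathrm{Id}$ and $\|W\|\le\lambda^{-1/2}$. Moreover,

$$\hat x^a[S]=\omega^{-1}W\big(Y_S\,x^a[S]+E[a,J]^\top\big).$$

Since $\omega\ge1/4$, this proves item 1.

**Quadratic forms.** Write $f_i\approx f_i'$ if

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1n\sum_{i\in S}|f_i-f_i'|\Big]\le\lambda^{-C}(\delta+\tau).$$

Quantities that do not depend on $i$ are treated as constant families. This relation is preserved by multiplication by quantities bounded by $\lambda^{-C}$, and by $\lambda^{-C}$-Lipschitz maps. If $f_i\approx c$ with $|c|\le\lambda^{-C}$, then $n^{-1}\sum_{i\in S}f_i\approx\alpha c$.

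For any map $S\mapsto M(S)$ with $\|M(S)\|\le1$, isotropy gives

$$\mathbb E\sum_{i\in S}\phi_i\big(M(S\setminus i)\big)=\frac p{1-p}\,\mathbb E\sum_{i\notin S}\phi_i\big(M(S)\big)\le2pr\delta\le2n\delta.\tag{B.1}$$

Let $M_1=G$, $M_2=G^2$ and $M_3=GY_SY_S^\top G\,\mathbf 1_{\|Y_S\|\le K}$, and put $\gamma_m=\operatorname{tr}(M_m)/n$. A superscript $(i)$ means that $S$ is replaced by $S\setminus i$. On $\mathcal G$, the difference $M_m-M_m^{(i)}$ has rank at most three and norm $\lesssim1$. Hence (B.1) implies, for $m=1,2,3$,

$$\hat y_i^\top M_m^{(i)}\hat y_i\approx\gamma_m,\qquad y_i^\top M_m^{(i)}y_i\approx\gamma_m,\qquad\hat y_i^\top M_m^{(i)}y_i\approx q\gamma_m.\tag{B.2}$$

**The three traces.** Put $d_i=\hat y_i^\top G^{(i)}\hat y_i\ge0$ and $\beta_i=\hat y_i^\top G^{(i)}y_i/(\lambda+d_i)$. By Cauchy–Schwarz, $|\beta_i|\le2\sqrt{d_i}/(\lambda+d_i)\le\lambda^{-1/2}$. For $i\in S$, the Sherman–Morrison formula gives

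$$G\hat y_i=\frac{\lambda\,G^{(i)}\hat y_i}{\lambda+d_i},\qquad Gy_i=G^{(i)}(y_i-\beta_i\hat y_i).$$

Taking the trace of $\mathrm{Id}-G=\lambda^{-1}\hat Y_S\hat Y_S^\top G$ and using (B.2),

$$\nu-\gamma_1=\frac1n\sum_{i\in S}\frac{d_i}{\lambda+d_i}\approx\frac{\alpha\gamma_1}{\lambda+\gamma_1}.$$

The function $s\mapsto s+\alpha s/(\lambda+s)$ has derivative at least one on $[0,\infty)$. Thus $\gamma_1\approx g_1$, and consequently $d_i\approx g_1$ and $\beta_i\approx\beta$. Similarly,

$$\gamma_1-\gamma_2=\frac1n\sum_{i\in S}\frac{\lambda\,|G^{(i)}\hat y_i|^2}{(\lambda+d_i)^2}\approx\frac{\alpha\lambda\gamma_2}{(\lambda+g_1)^2},$$

so $\gamma_2\approx g_2$. Finally, on $\mathcal G$,

$$\gamma_3=\frac1n\sum_{i\in S}\big|G^{(i)}(y_i-\beta_i\hat y_i)\big|^2\approx\alpha g_2(1-2\beta q+\beta^2).$$

**Moments.** Row $i$ of $W$ is $\hat y_i^\top G^{(i)}/(\lambda+d_i)$. So row $i$ of $WY_S$ has diagonal entry $\beta_i\approx\beta$ and squared norm

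$$\beta_i^2+\frac{\hat y_i^\top M_3^{(i)}\hat y_i}{(\lambda+d_i)^2}\approx\omega^2 .$$

After division by $\omega$ and $\omega^2$ respectively, these are the two rescaled moments in (4.4), except that the noise adds $O(\sigma^2/\lambda)$ to the variance. This proves item 2.

**Row error.** Let $F=\omega^{-1}WY_S-\mathrm{Id}$, extended by zeros to an $r\times r$ matrix. The preceding computation gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|F\|_F^2\big]\lesssim n(1-q'+\delta').$$

On $\mathcal G$ we have $\|F\|^2\le\Lambda$, for a suitable $\Lambda\lesssim1/\lambda$. Let $\Phi=\sum_j\min(s_j(F)^2,\Lambda)$, where the $s_j(F)$ are the singular values of $F$. Then $\Phi=\|F\|_F^2$ on $\mathcal G$, and $\Phi\le r\Lambda$ always. So $\mathbb E\Phi$ obeys the same bound.

Adding one element to $S$ changes $F$ by a matrix of rank at most three: one row, one column and one resolvent update. By interlacing, it changes $\Phi$ by at most $3\Lambda$. The Doob martingale of $\Phi$ therefore has increments at most $3\Lambda$ and conditional variances at most $9p\Lambda^2$. By Lemma 2.3(3), $|\Phi-\mathbb E\Phi|\lesssim\Lambda\sqrt n$ w.o.p. Hence $\|F\|_F^2\lesssim n(1-q'+\delta')$ w.o.p.

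Given $S$, the vector $\hat x^a-x^a$ is centered Gaussian with total variance $(\|F\|_F^2+\sigma^2\omega^{-2}\|W\|_F^2)/k$. Lemma 2.3(2) proves item 3. ∎

## Appendix C. Proof of Lemma 4.3

Let $(U,V,c)$ be one of $(X[I],X[I],1)$, $(\hat X,\hat X,1)$ and $(\hat X,X[I],q')$. We bound $\sum_i|u_i^\top Mv_i-c\operatorname{tr}(M)/n|$ simultaneously for all $\|M\|\le1$, separating the diagonal of $M$ from the rest.

**Off-diagonal part.** The rows of $M$ have norm at most one, and $u^a$ is supported in $S_a$. By Cauchy–Schwarz,

$$\sum_i\Big|\sum_{a\ne a'}M_{aa'}U_{ai}V_{a'i}\Big|\le\sum_a|u^a|\,\big\|V[I\setminus a,S_a]\big\|.$$

Fix $a$ and a block $L$, and condition on $\mathcal F_L$ and $S_a$. The rows in $L\setminus a$ are independent and regular, so $\|V[L\setminus a,S_a]\|^2\lesssim\Lambda$ by Lemma 2.5. Summing over the blocks costs a logarithmic factor. Since $|u^a|^2\lesssim\Lambda/p$, the right-hand side is $\lesssim n\Lambda/\sqrt p\lesssim r\Lambda\sqrt p$.

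**Diagonal part.** For $a\in L$, put $m_{ai}=\mathbb E[U_{ai}V_{ai}\mid\mathcal F_L,S_a]$. Write $U_{ai}V_{ai}-c/n=R_{ai}+Q_{ai}$, where

$$R_{ai}=\mathbf 1_{i\in S_a}\Big(m_{ai}-\frac ck\Big),\qquad Q_{ai}=(U_{ai}V_{ai}-m_{ai})+\frac ck(\mathbf 1_{i\in S_a}-p).$$

By assumption, $\sum_{a,i}|R_{ai}|\lesssim\delta'n^2/k\lesssim\delta'r$.

Given $\mathcal F_L$, the rows of $Q[L]$ are independent, with squared norms w.o.p. $\lesssim\Lambda^2n/k^2$. Given also $S_a$, the Gaussian quadratic form $\sum_iw_iU_{ai}V_{ai}$ has variance $O(\Lambda^2k^{-2})\sum_{i\in S_a}w_i^2$, for any fixed $w$. Therefore

$$\mathbb E\Big[\Big(\sum_iw_iQ_{ai}\Big)^2\,\Big|\,\mathcal F_L\Big]\le C\Lambda^2p\,|w|^2/k^2 .$$

Lemma 2.3(1), summed over the blocks, gives $\|Q\|\lesssim\Lambda\sqrt n/k$. Thus

$$\sum_i\Big|\sum_aM_{aa}Q_{ai}\Big|\le\sqrt{rn}\,\|Q\|\lesssim r\Lambda/\sqrt k .$$

None of the events used depends on $M$. Adding the three bounds proves the lemma. ∎

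## Appendix D. Proof of Lemma 5.1

Set $u^a$ to zero when its norm bound fails. Then $\Gamma=\mathbb E\,u^a(u^a)^\top$ satisfies $\|\Gamma\|\le\Lambda/n$ and $\operatorname{tr}\Gamma\lesssim\lambda^2/p$. Let $W$ have rows $w^b$, with associated $p$-random sets $T_b$.

Apply Lemma 2.3(2) given these sets, and then Lemma 2.3(1) to the sets. W.o.p.,

$$|Wu^a|^2\lesssim\frac\Lambda k\sum_b\sum_{j\in T_b}(u^a_j)^2\lesssim\frac\Lambda k\big(kp\,|u^a|^2+\|u^a\|_\infty^2\big)\lesssim\lambda,$$

$$(w^b)^\top\Gamma w^b\lesssim\frac\Lambda k\sum_{j\in T_b}\Gamma_{jj}\lesssim\frac\Lambda k\Big(\lambda^2+\frac\Lambda n\Big)\lesssim\frac\lambda k .$$

Applying Lemma 2.3(1) to the vectors $\Gamma^{1/2}w^b$ gives

$$\|W\Gamma W^\top\|\lesssim k\Lambda^2/n^2+\lambda/k\lesssim\lambda/k,$$

because $p^2\Lambda^2\le\lambda$.

Now condition on $W$. By Markov's inequality, outside an overwhelmingly unlikely set of values of $W$, the bound on $|Wu^a|$ still holds w.o.p. The vectors $Wu^a$ are independent with second moment $W\Gamma W^\top$. A last application of Lemma 2.3(1) gives

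$$\Big\|\sum_a(Wu^a)(Wu^a)^\top\Big\|\lesssim k\cdot\frac\lambda k+\lambda .\qquad∎$$

## Appendix E. Proof of Theorem 6.1

We work with a slightly larger instance. We show that its nearly singular directions are spread over many contributions, and then eliminate them by deleting contributions at random.

Draw $r'=\lceil(1+\varepsilon/2)r\rceil$ pairs of columns, so that $2r'k\le(1-\varepsilon/2)n^2$. In this appendix, $\mathcal L$ refers to this larger instance. Its $i$-th block is

$$\mathcal L_i:\mathbb R^{A_i}\times\mathbb R^{B_i}\to\mathbb R^{n\times n},\qquad(u,v)\mapsto uy_i^\top+x_iv^\top .$$

We treat matrices as vectors, with norm $|\cdot|$. Set $\eta=(\log n)^{-3}$ and

$$G=\eta\Big(\sum_j\mathcal L_j\mathcal L_j^\top+\eta\,\mathrm{Id}\Big)^{-1}.$$

Let $G_i$ be the same operator without the $i$-th term.

**Step 1: the entries of $G$.** The law of $G$ is invariant under signed permutations of the rows and of the columns of $\mathbb R^{n\times n}$. So $\mathbb EG=g\,\mathrm{Id}$ for a scalar $g$. Since $\operatorname{tr}G\ge n^2-\sum_j(|A_j|+|B_j|)$, we have $g\ge\varepsilon/2$.

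Fix a unit vector $M\in\mathbb R^{n\times n}$ and put $\Omega=G_iM$, so that $|\Omega|\le1$. The Woodbury formula gives

$$0\le f_i:=\langle M,(G_i-G)M\rangle\le\eta^{-1}|\mathcal L_i^\top\Omega|^2 .$$

Given the other columns and $A_i,B_i$, the vector $\mathcal L_i^\top\Omega$ is centered Gaussian with total variance $2|\Omega[A_i,B_i]|^2/k$. Also $|\Omega[A_i,B_i]|^2$ is at most one, and its mean over $A_i,B_i$ is at most $p^2$. Hence, for $m\ge1$,

$$\mathbb E[f_i^m\mid\text{other columns}]\le m!\,\big(4/(\eta k)\big)^mp^2 .$$

Reveal the columns one at a time. As $G_i$ does not depend on column $i$, the $i$-th martingale difference of $\langle M,GM\rangle$ equals that of $-f_i$. It therefore obeys the same moment bound, with 8 in place of 4. Since $r'p^2\le k$, Lemma 2.3(3) gives $\langle M,GM\rangle=g+\tilde O(k^{-1/2})$.

By polarization, all entries of $G-g\,\mathrm{Id}$ are w.o.p. $\tilde O(k^{-1/2})$. The same argument applies to each $G_i$, with a mean $g'\,\mathrm{Id}$ where $g'\ge\varepsilon/2$.

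**Step 2: restriction to a rectangle.** The operator $O=G_i-g'\,\mathrm{Id}$ has norm at most one and is independent of $(A_i,B_i)$. View it as an array of blocks indexed by $(a,a')$, with entries indexed by $(b,b')$. Apply Lemma 2.3(5) first inside each block, with the set $B_i$, and then to the array of restricted blocks, with the set $A_i$. The restriction of $O$ to $A_i\times B_i$ has norm $\tilde O(\sqrt\tau)$.

Thus w.o.p., for all $i$ and all $M$ supported in $A_i\times B_i$,

$$\frac\varepsilon4|M|^2\le\langle M,G_iM\rangle=\min_{(w_j)_{j\ne i}}\Big(\Big|M+\sum_{j\ne i}\mathcal L_jw_j\Big|^2+\eta\sum_{j\ne i}|w_j|^2\Big).$$

Let $\mathcal V$ be the space of tuples $w=(w_j)_j$ with $w_j=(u_j,v_j)$ and $v_j\perp y_j$. On this space,

$$|\mathcal L_iw_i|^2=|u_i|^2|y_i|^2+|x_i|^2|v_i|^2\ge|w_i|^2/2 .$$

Taking $M=\mathcal L_iw_i$ yields

$$|w_i|^2\le\frac8\varepsilon\big(|\mathcal Lw|^2+\eta|w|^2\big)\qquad\text{for all }w\in\mathcal V\text{ and all }i.\tag{E.1}$$

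**Step 3: random deletion.** Let $\mathcal N\subseteq\mathcal V$ be the span of the right singular vectors of $\mathcal L|_{\mathcal V}$ with singular value at most $\sqrt\eta$, including the kernel. Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\mathcal N$, and $\Pi_i$ the projection onto the $i$-th block. By (E.1), $\|\Pi\,\Pi_i\Pi\|\le16\eta/\varepsilon$. Moreover, $\sum_i\Pi\,\Pi_i\Pi=\Pi$.

Delete each index independently with probability $\varepsilon/4$, and let $R$ be the deleted set. We use the lower matrix Chernoff bound [17, Theorem 1.1]: if independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has mean $m\,\mathrm{Id}$, then the sum is at least $(m/2)\mathrm{Id}$ except with probability $de^{-m/(8b)}$. Applied on $\mathcal N$, it gives

$$\sum_{i\in R}\Pi\,\Pi_i\Pi\succeq\frac\varepsilon8\,\Pi,$$

except with probability $n^{O(1)}\exp(-\varepsilon^2/(512\eta))$.

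Let $w\in\mathcal V$ vanish on the deleted blocks. On these blocks, $\Pi w$ and $w-\Pi w$ are opposite, so $|w-\Pi w|^2\ge(\varepsilon/8)|\Pi w|^2$. Consequently

$$|\mathcal Lw|^2\ge\eta\,|w-\Pi w|^2\ge\frac{\varepsilon\eta}9|w|^2\ge\kappa^2|w|^2 .$$

Since $(1-\varepsilon/4)(1+\varepsilon/2)>1$, w.o.p. at least $r$ indices survive. The deletion is independent of the columns, so the first $r$ surviving pairs have the law of the original instance. This proves the theorem. ∎
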